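# How fast isotropic mutations can minimize a quadratic form with two eigenvalues of equal multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $f(y,z)=\xi|y|^2+|z|^2$ with $y,z\in\mathbb R^{n/2}$. Jägersküpper proved that, for polynomially bounded $\xi\to\infty$ and a suitable initialization, the (1+1) evolution strategy with the 1/5-rule needs $\Theta(b\,\xi\,n)$ evaluations to reduce $f$ to a $2^{-b}$-fraction. We determine the optimal runtime among *all* algorithms that create search points only by isotropic mutations of earlier points and that see function values, but no coordinates. Population, selection, memory and step-length control are arbitrary.

Let $1\le\xi\le\exp(n^{1/4})$ and $1\le b=\mathrm{poly}(n)$, and let $|z|^2$ make up at least three quarters of the initial function value. Then, with overwhelming probability,
$$\Theta\big(b\cdot n\cdot\min\{\xi,\;n\ln(2\xi)\}\big)$$
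evaluations are necessary, and they are sufficient for an algorithm that knows $\xi$ and the minimum value. Thus the lower bound $\Omega(b\,\xi\,n)$ extends from one algorithm to the whole class precisely when $\xi=O(n\ln n)$. Beyond this threshold, the dependence on $\xi$ becomes logarithmic.

*MSC:* 68W40; 68Q25; 90C56

*Keywords:* Evolution strategies; Isotropic mutations; Black-box complexity; Runtime analysis

## 1. Introduction

Derivative-free methods for optimization in $\mathbb R^n$ differ in how much geometric information they retain. Some combine the directions they have tried into a gradient estimate, a momentum term or a covariance matrix. The basic evolution strategies (ESs) do not. They choose a parent and a step length, and they leave the direction to chance. These methods are slow on ill-conditioned functions, and one would like to know which ingredient is responsible: the step-length rule, the selection, the small population, or the isotropic mutation itself.

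Our starting point is the analysis by Jägersküpper [6] of
$$f(x)=\xi\,|y|^2+|z|^2,\qquad x=(y,z)\in\mathbb R^{n/2}\times\mathbb R^{n/2}.\tag{1}$$
His main result [6, Theorem 9] concerns the (1+1) ES with Gaussian mutations and the 1/5-rule. It assumes that $\xi=\mathrm{poly}(n)$ tends to infinity, that initially $|y|/|z|=O(1/\xi)$, and that the initial scaling factor of the mutation is $\Theta(\sqrt f/(\xi n))$. For $1\le b=\mathrm{poly}(n)$, it states that reducing $f$ to a $2^{-b}$-fraction takes $\Theta(b\,\xi\,n)$ steps with overwhelming probability.

Later work has mostly extended the upper bound. Akimoto, Auger and Glasmachers [1] determined the order of the expected hitting time on the sphere function. Morinaga et al. [11] obtained a convergence rate of order at least $\lambda_{\min}(Q)/\operatorname{Tr}Q$ on quadratic forms for which $\operatorname{Tr}Q^2/(\operatorname{Tr}Q)^2$ is small. They treated smooth strongly convex functions in [12]. He [5] proved an expected runtime whose leading term is linear in the dimension and in the condition number, for smooth functions satisfying the Polyak–Łojasiewicz inequality. All of these results concern the (1+1) ES.

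Less is known about lower bounds. The bounds for general isotropic sampling in [7] do not grow with the condition number, and neither do those in [11,12]. Golovin et al. [4] bound the gain of a *single* isotropic step from an unfavorable region by $1/(\xi n)$, up to a logarithmic factor. Such a bound does not exclude that an algorithm accepts worse points, leaves that region, and profits later. Methods that combine sampled directions can do better, and $O(n\sqrt\xi)$ evaluations per halving are achievable [13].

Here we determine the best runtime on (1) over all algorithms that use only isotropic mutations and function values. Put
$$\rho:=\min\{\xi,\;n\ln(2\xi)\}.$$
For $1\le\xi\le\exp(n^{1/4})$, $1\le b=\mathrm{poly}(n)$ and starting points with $|z|^2\ge\frac34f(x)$, the answer is $\Theta(b\,n\,\rho)$ (Theorem 13). These conditions include the scenario of [6]. Up to $\xi=\Theta(n\ln n)$, no population, selection scheme or step-length rule gains more than a constant factor over the (1+1) ES. For larger $\xi$, a non-elitist algorithm is faster by an unbounded factor. For example, at $\xi=n^3$ it halves the error in $O(n^2\ln n)$ steps instead of $\Theta(n^4)$.

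### 1.1. The algorithms

The following is the counterpart in $\mathbb R^n$ of the unary unbiased black-box model of Lehre and Witt [9].

**Definition 1.** An *isotropic algorithm* is given the value $f(x_0)$ of a starting point $x_0$. In step $t=1,2,\dots$ it proceeds as follows.

1. It chooses a parent index $p(t)\in\{0,\dots,t-1\}$ and a length $\ell_t>0$. The choice may depend in any measurable way on its earlier choices, the values observed so far, and its own random numbers.
2. The point $x_t=x_{p(t)}+\ell_tU_t$ is created, where $U_t$ is uniform on the unit sphere and independent of the past.
3. The algorithm is told $f(x_t)$, but not $U_t$ or $x_t$.

Gaussian mutations are included, because the algorithm may draw $\ell_t$ at random. The definition covers the $(\mu+\lambda)$ and $(\mu,\lambda)$ ES without recombination, with success-based or self-adaptive step lengths. It also covers simulated annealing with isotropic proposals. It does not cover recombination, mirrored sampling, line searches, cumulative step-length adaptation or covariance matrix adaptation.

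### 1.2. The function scenario

Unless stated otherwise, $f$ is the function (1), $n$ is even and large enough, and
$$1\le\xi\le\exp(n^{1/4}),\qquad b=\mathrm{poly}(n).$$
Up to rotation and scaling, (1) is the general positive definite quadratic form with two eigenvalues of equal multiplicity. The algorithm may know $n$, $\xi$, and the fact that the minimum value is $0$.

A selection rule that could see coordinates might ignore $f$ and minimize $|x|^2$ instead. A lower bound that grows with $\xi$ must therefore use the fact that function values say little about $|z|$. The main task is to quantify this for an adaptively grown tree of search points.

Section 2 collects the tools. Section 3 proves the upper bounds. Section 4 proves the lower bound and extends it to further quadratic forms, and Section 5 concludes.

## 2. Preliminaries

**Definition 2.** As in [6], an event occurs *with overwhelming probability (w.o.p.)* if its complement has probability $\exp(-\Omega(n^\varepsilon))$ for a constant $\varepsilon>0$.

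Polynomially many such events, with a common bound, occur simultaneously w.o.p. The constants in our runtime bounds are absolute, and we make no attempt to optimize them.

Let $\varphi$ be the standard normal density, and let $p_j$ be the probability density proportional to $(1-x^2/j)_+^{j/2}$. If $V$ is a coordinate of a uniform unit vector in $\mathbb R^{j+3}$, then $\sqrt j\,V$ has density $p_j$. We need a variant of the classical normal approximation for $p_j$ (cf. [3]).

**Lemma 3.** *For large $j$ we have $p_j\le2\varphi$. Moreover, for $|a-1|\le1/10$,*
$$\int\frac{(a^{-1}p_j(x/a))^2}{\varphi(x)}\,dx=1+O\big((a-1)^2+j^{-2}\big).$$

**Proof.** Let $r(x)=e^{x^2/2}(1-x^2/j)_+^{j/2}$. From $e^t\ge1+t$ and Bernoulli's inequality we get $1-x^4/(2j)\le r(x)\le1$. Since $p_j=\varphi r/\int\varphi r$, it follows that $p_j\le2\varphi$ and $|p_j/\varphi-1|=O((1+x^4)/j)$.

The normal density $\varphi_a$ with variance $a^2<2$ satisfies
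$$\int\varphi_a^2/\varphi=\big(1-(a^2-1)^2\big)^{-1/2}.\tag{2}$$
In the norm of $L^2(dx/\varphi)$, the density $a^{-1}p_j(\cdot/a)$ is therefore within $O(1/j)$ of $\varphi_a$, which is within $O(|a-1|)$ of $\varphi$. Finally, $\int p^2/\varphi=1+\|p-\varphi\|^2$ for every density $p$. □

The next lemma is the usual second-moment change of measure.

**Lemma 4.** *Let $\mathsf P$ and $\mathsf P'$ be two laws for a sequence of at most $M$ rounds with a common termination rule. Let $\mathcal R$ be a set of outcomes of a round. Suppose that, after every history, the conditional laws $p,p'$ of the next outcome satisfy $\int_{\mathcal R}(dp/dp')^2\,dp'\le1+1/M$. Then for every event $\mathcal E$,*
$$\mathsf P\{\mathcal E,\text{ and all outcomes lie in }\mathcal R\}\le2\sqrt{\mathsf P'\{\mathcal E\}}.$$

**Proof.** Multiply the likelihood ratio by the indicator that all outcomes lie in $\mathcal R$. By successive conditioning, this product has second moment at most $(1+1/M)^M<4$ under $\mathsf P'$. Apply the Cauchy–Schwarz inequality. □

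Finally, let $W_1,W_2,\dots$ be independent standard normal variables, and let $\gamma_i$ be a function of $W_1,\dots,W_{i-1}$. Ville's maximal inequality for the exponential martingale gives, for $\lambda,x>0$ and either sign,
$$\mathsf P\Big\{\max_{j\ge0}\sum_{i\le j}\big(\pm\lambda\gamma_iW_i-\tfrac12\lambda^2\gamma_i^2\big)\ge x\Big\}\le e^{-x}.\tag{3}$$

## 3. What isotropic mutations can achieve (upper bounds)

In this section $b\ge1$. An *elitist step* mutates the current point and keeps the offspring if and only if it is not worse. The first bound is standard (cf. [4,6]), and we include its short proof.

**Theorem 5.** *Let $f(x)=x^\top Qx$, where $Q$ is symmetric with eigenvalues in $[1,\xi]$. From any starting point, $O(b\,\xi\,n)$ elitist steps of length $\sqrt{f(x)/n}/\xi$, where $x$ is the current point, reduce $f$ to a $2^{-b}$-fraction w.o.p.*

**Proof.** We have $f(x+\ell U)\le f(x)+2\ell\langle Qx,U\rangle+\xi\ell^2$ and $|Qx|\ge\sqrt{f(x)}$. With probability $\Omega(1)$, $\langle Qx,U\rangle\le-|Qx|/\sqrt n$. In that case $f$ drops to at most a $(1-1/(\xi n))$-fraction. By Chernoff bounds, w.o.p. this happens at least $b\,\xi\,n$ times within $O(b\,\xi\,n)$ steps. □

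For large $\xi$ we use a long mutation followed by a descent. This is the pattern of iterated local search [10], and it is related to the isolation periods of hierarchical ESs on ridge functions [2]. A *round* starts at a point $x$ with $F:=f(x)$ and uses
$$r:=\tfrac1{50}\sqrt{F/n},\qquad r_j:=2^{1-j}r,\qquad j^*:=\lceil1+\tfrac12\log_2\xi\rceil .$$

1. Mutate $x$ with length $r$, and accept the offspring unconditionally.
2. For $j=0,\dots,j^*-1$, perform $100n$ elitist steps of length $r_j/(10\sqrt n)$. We call this *stage $j$*.
3. Return the better of $x$ and the final point.

**Lemma 6.** *Let $f$ be as in (1), with $\xi\ge n\ln n$. From any $x\neq0$, with probability $\Omega(1)$ a round returns a point of value at most $(1-\frac1{50n})F$.*

**Proof.** The step lengths of a round sum to at most $r+40\sqrt n\,r<\sqrt F$. Hence $|z|\le2\sqrt F$ throughout. After the first mutation, $|y|\le\sqrt{F/\xi}+r\le r_0$. We condition on this mutation and consider $y$ and $z$ in turn.

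*The component $y$.* We claim that if stage $j$ starts with $|y|\le r_j$, then it ends with $|y|\le r_{j+1}$ with probability $1-O(1/n)$.

Let $\ell=r_j/(10\sqrt n)$, and let $\nu\ge0.75/\sqrt n$ be the expected absolute value of a coordinate of $U$. Write $\Delta$ for changes after selection. Elitist selection does at least as well as accepting exactly when $\langle\nabla f,U\rangle<0$. Since $|\nabla f|\ge2\xi|y|$, this gives $\mathsf E[\Delta f]\le-\ell\nu\xi|y|+\xi\ell^2/2$. Also $\Delta|z|^2\ge-2\ell|\langle(0,z),U\rangle|$. Therefore
$$\mathsf E[\Delta|y|^2]\le-\ell\nu\,(|y|-2|z|/\xi)+\ell^2/2 .$$
We have $r_j\ge r/\sqrt\xi$ and $\xi\ge n\ln n$, so $|z|/\xi=o(r_j)$. The drift is thus at most $-r_j^2/(100n)$ whenever $|y|\ge r_j/4$.

Stop the stage if $|y|$ exceeds $2r_j$. Until then, each increment of $|y|^2$ has second moment $O(r_j^4/n^2)$. By Kolmogorov's inequality, with probability $1-O(1/n)$ the martingale part of $|y|^2$ stays within $\pm r_j^2/100$.

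On this event, consider $t$ consecutive steps that all start at $|y|\ge r_j/4$. Together they increase $|y|^2$ by at most $r_j^2/50-t\,r_j^2/(100n)$. A maximal such sequence begins either at the start of the stage or at a point with $|y|\le r_j/4+\ell\le r_j/3$. Hence the stage is never stopped, and at its end $|y|^2\le r_j^2/9+r_j^2/50<r_{j+1}^2$. This proves the claim.

There are $O(n^{1/4})$ stages. With probability $1-o(1)$, the final point therefore satisfies $\xi|y|^2\le\xi r_{j^*}^2\le r^2$.

*The component $z$.* In an elitist step,
$$\Delta|z|^2\le\ell^2+2\ell\langle(0,z),U\rangle\cdot\mathbb 1_{\text{accepted}}.$$
If a direction $U$ with $\langle(0,z),U\rangle>0$ is accepted, then so is its reflection in the hyperplane orthogonal to $(0,z)$. Thus the last term has nonpositive conditional mean. Its conditional second moment is at most $16\ell^2F/n$.

The squared lengths of all elitist steps sum to $\sum_jr_j^2\le6r^2$. By Chebyshev's inequality, with probability at least $3/4$ the stages increase $|z|^2$ by at most $6r^2+20r\sqrt{F/n}$.

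*The first mutation.* Now let $z$ refer to the start of the round. With probability $\Omega(1)$, the first mutation satisfies $\langle(0,z),U\rangle\le-16|z|/\sqrt n$. Altogether, with probability $\Omega(1)$ the final value is at most
$$|z|^2-32\,r|z|/\sqrt n+20\,r\sqrt{F/n}+8r^2 .$$
If $|z|^2\ge F/2$, this is at most $F-2r\sqrt{F/n}+8r^2\le(1-\frac1{50n})F$. Otherwise it is at most $F/2+O(F/n)$. □

**Theorem 7.** *There is an isotropic algorithm that, from any starting point, reduces (1) to a $2^{-b}$-fraction within $O(b\,n\,\rho)$ steps w.o.p.*

**Proof.** If $\xi<n\ln n$, then $\xi=O(\rho)$ and Theorem 5 applies. Otherwise $n\ln\xi=O(\rho)$, and we iterate rounds, each of which takes $O(n\ln\xi)$ steps. No round increases $f$. By Lemma 6 and Chernoff bounds, w.o.p. $O(bn)$ rounds include at least $50bn$ that achieve the reduction in Lemma 6. These suffice. □

## 4. What no isotropic algorithm can achieve (lower bound)

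Fix an isotropic algorithm, its own random numbers, and a starting point $x_0=(y_0,z_0)$ with $z_0\ne0$. The search points form a family tree rooted at $x_0$, as in [8]. We identify step $t$ with node $t$. A *path* is the sequence of nodes from the root to some node.

Put
$$m=n/2,\qquad k=m-3,\qquad\delta=1/100,\qquad\eta=n^{-3/4}.$$
The *state* of a node is $(A,B)=(|y|^2,|z|^2)$. We also use $\Gamma=\xi^2A+B=|\nabla f|^2/4$. We assume $\xi\ge36$ until bounded $\xi$ is treated at the end of the proof of Theorem 12.

We will split the random change of $B$ into a part that shows in the function value and a part that does not. The visible part yields little gain. The hidden part could yield much more, but the algorithm can hardly select for it.

### 4.1. Gain in a single step

Consider a step of length $\ell$ in direction $U=(U_y,U_z)$. Unprimed quantities refer to the parent and primed ones to the offspring.

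Let $G=|U_y|^2$. Let $V_1$ be the cosine of the angle between $U_y$ and $y$, and $V_2$ that between $U_z$ and $z$. For a zero vector, use any fixed direction. Then
$$A'=A+\ell^2G+2\ell\sqrt{AG}\,V_1,\qquad B'=B+\ell^2(1-G)+2\ell\sqrt{B(1-G)}\,V_2.\tag{4}$$
The variables $G,V_1,V_2$ are independent of each other and of the past. Both $\sqrt k\,V_1$ and $\sqrt k\,V_2$ have density $p_k$. Since $G$ is $\mathrm{Beta}(m/2,m/2)$-distributed, $Z_1:=\sqrt{m-2}\,(2G-1)$ has density $p_{m-2}$.

We separate a small fluctuation from $G$. Let $Z_2$ be an auxiliary independent standard normal variable. Define $\psi\in(0,\pi/2)$ by $\sin\psi=2\eta\sqrt{m-2}$, and put
$$Z_0=Z_1\cos\psi+Z_2\sin\psi,\qquad Z=Z_1\sin\psi-Z_2\cos\psi .$$
Let $g$ be $\frac12+Z_0\cos\psi/(2\sqrt{m-2})$, truncated to $[\frac13,\frac23]$, and let
$$X=V_1\sqrt{kG/g},\qquad Y=V_2\sqrt{k(1-G)/(1-g)},\qquad\zeta=(Z_0,X,Y,Z).$$
The vectors $\zeta_t$ of different steps are independent and identically distributed. A step is *regular* if $|\zeta|\le n^\delta$. In a regular step $g$ is not truncated, and $G=g+\eta Z$.

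**Lemma 8.**

*(i) If $n^{\Omega(1)}\le T=\mathrm{poly}(n)$, then w.o.p. the first $T$ steps are regular and $\sum_{t\le T}|\zeta_t|^2=O(T)$.*

*(ii) Let $p$ be the law of $\zeta$, and let $p'$ be the standard normal law on $\mathbb R^4$. Then $\int_{|\zeta|\le n^\delta}(dp/dp')^2\,dp'\le1+O(n^{-1.48})$.*

**Proof.** We have $|\zeta|^2\le Z_1^2+Z_2^2+3k(V_1^2+V_2^2)$. Since $p_j\le2\varphi$, it follows that $\mathsf E\exp(|\zeta|^2/12)=O(1)$. Markov's inequality gives (i).

For (ii), fix $Z_0,Z\in[-n^\delta,n^\delta]$. Then $X$ and $Y$ are independent, each with a density $a^{-1}p_k(\cdot/a)$ where $a=1+O(\eta n^\delta)$. By Lemma 3, integrating over $X$ and $Y$ contributes a factor $1+O(\eta^2n^{2\delta})$. The pair $(Z_0,Z)$ is an orthogonal image of $(Z_1,Z_2)$, so it contributes a factor $1+O(n^{-2})$. □

Put
$$u=g\ell^2,\qquad v=(1-g)\ell^2,\qquad w=\xi^2u+v .$$
Then $\ell^2\le3u$, $\ell^2\le3v$ and $v\le2w/\xi^2$. In a regular step, (4) becomes $A'=A+u+I$ and $B'=B+v+J$, where
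$$I=2\sqrt{Au/k}\,X+\eta\ell^2Z,\qquad J=2\sqrt{Bv/k}\,Y-\eta\ell^2Z .$$
Regard $I$, $J$ and $S:=\xi I+J$ as linear forms in $(X,Y,Z)$. The norm $s$ of the form $S$ satisfies
$$s^2=\frac4k(\xi^2Au+Bv)+(\xi-1)^2\eta^2\ell^4,\qquad s\ge\ell\sqrt{\Gamma/k},\qquad s\ge(\xi-1)\eta\ell^2.\tag{5}$$
Let $N=S/s$. Write $J=\beta N+\tau W$, where $\tau\ge0$ and $W$ is a form of norm one orthogonal to $N$. Then $\beta=(4Bv/k-(\xi-1)\eta^2\ell^4)/s$, so
$$|\beta|\le\frac{4Bv}{ks}+\eta\ell^2,\qquad\beta^2+\tau^2=\frac{4Bv}k+\eta^2\ell^4.\tag{6}$$
A regular step is thus described by
$$f'=f+\xi u+v+S,\qquad B'=B+v+\beta S/s+\tau W,\qquad A'=(f'-B')/\xi.\tag{7}$$
The offspring's value does not involve $W$. Put $q=N^2+W^2$, and note that $q\le|\zeta|^2$.

**Lemma 9.** *Suppose that (7) holds with $A,B\ge0$ and $q\le5n^{2\delta}$. For $(R,d)\in\{(A,u),(B,v),(\Gamma,w)\}$,*
$$e^{-8q/k}(R+d/2)\le R'\le e^{4q/k}(R+3d/2).$$
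*Consequently, along a sequence of such steps, each mutating the offspring of the previous one, the final value of $R$ is within a factor $2\exp(8\sum q/k)$ of its initial value plus $\sum d$.*

**Proof.** Both $I$ and $J$ lie in the span of $N$ and $W$. For $R\in\{A,B\}$, the Cauchy–Schwarz inequality therefore gives
$$|R'-R-d|\le2\sqrt{Rdq/k}+\eta\ell^2\sqrt q\le d/2+4Rq/k .$$
By linearity, the final bound also holds for $\Gamma$. Now use $e^{-2x}\le1-x$ and $1+x\le e^x$ for $x=4q/k\le1/2$. The second claim follows by induction. □

We define
$$\epsilon=\frac v{B+v},\qquad\kappa=\frac w{\Gamma+w},\qquad\gamma=\frac\tau{B+v},\qquad\Lambda=\min\Big\{\xi^2,\frac{\Gamma+w}{B+v}\Big\}.$$
We call $\Lambda\in[1,\xi^2]$ the *level* of the step. These four quantities depend only on $\ell$, $g$ and the state of the parent.

**Lemma 10.** *In a regular step with $B>0$,*

*(i) $\gamma^2\le9\epsilon/n$;*

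*(ii) $\kappa\le2\ln(\Gamma'/\Gamma)+16q/k$;*

*(iii) $\ln(B'/B)\ge\frac58\epsilon+\gamma W-O\big((\kappa+q/n)/\xi\big)$.*

**Proof.** By (6), $(\beta^2+\tau^2)/(B+v)^2\le4\epsilon/k+9\eta^2\epsilon^2\le9\epsilon/n$. This gives (i). Part (ii) follows from Lemma 9 and $\ln(1+w/(2\Gamma))\ge\kappa/2$.

For (iii), write $B'=(B+v)(1+x)$ with $x=J/(B+v)$. Then $x^2\le9\epsilon q/n\le\epsilon/4$. Using $\ln(1+v/B)\ge\epsilon$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\ln(B'/B)\ge\tfrac34\epsilon+\gamma W-|\beta N|/(B+v).$$
By (6), the subtracted term is at most $4\ell^2|N|/(ks)+3\eta\epsilon|N|$. The second summand is at most $\epsilon/8$. For the first we distinguish two cases.

If $w\le\Gamma$, then $\ell^2/\Gamma\le6\kappa/\xi^2$. The first lower bound on $s$ in (5) shows that the summand is $O(\sqrt{\kappa q/n}/\xi)=O((\kappa+q/n)/\xi)$.

If $w>\Gamma$, then $\kappa>1/2$. The second lower bound on $s$ shows that the summand is $O(n^{\delta-1/4}/\xi)=O(\kappa/\xi)$. □

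### 4.2. Multi-step behavior

It remains to control $\sum\gamma_tW_t$ along all paths. The difficulty is that $W_t$ influences the variances $s^2$ in the subtree below $t$. The algorithm can therefore learn about $W_t$ and choose its parents accordingly. The next lemma limits this effect.

Call a triple $(h,L,M)$ *admissible* if $1\le h\le\xi^2$, $n^{0.4}\le L\le M\le n^{1.4}$, $M$ is an integer, and
$$MK^5\Big(\frac L{h^2n}+\frac{n^{2\delta}}{hn}\Big)=o(1),\qquad\text{where }K:=2e^{48L/k}.\tag{8}$$

**Lemma 11.** *Let $(h,L,M)$ be admissible, let $h<h'\le\infty$, and let $\lambda>0$. Fix a window of $M$ consecutive steps among the first $\mathrm{poly}(n)$ steps. Then w.o.p. every path satisfies*
$$-\sum\gamma_tW_t\le\frac\lambda2\sum\gamma_t^2+\frac{6M/L+2n^\delta}\lambda,\tag{9}$$
*where the sums run over the nodes of the path that lie in the window and have level in $[h,h')$.*

**Proof.** We change the law of the process twice and prove the claim under the last law.

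*Step 1: Gaussian noise.* Condition on all steps before the window. By Lemma 8 we may assume that they are regular.

Inside the window, take (7) as the definition of the process for arbitrary $\zeta_t$. To make this meaningful in all cases, replace $A$ and $B$ by their positive parts when computing the coefficients and $\Gamma$, $\gamma$, $\Lambda$. Let the algorithm act in any fixed way on value sequences that cannot really occur. As long as all steps are regular, this is the original process.

Let $\mathsf P_1$ be its law when the $\zeta_t$ are standard normal. By Lemmas 4 and 8, it suffices to prove that (9) holds w.o.p. under $\mathsf P_1$. Under this law, a step first draws $g_t$, and then draws $S_t\sim\mathcal N(0,s_t^2)$ and $W_t\sim\mathcal N(0,1)$ independently.

*Step 2: open and closed nodes.* Nodes created before the window are *open*. A node created in the window is initially *closed*. The *public history* consists of

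- everything before the window,
- all choices of the algorithm, and all $g_t$ and $S_t$ drawn so far,
- the variables $W_t$ of the open nodes.

All ancestors of an open node will be open. By (7), the public history then determines all function values and the states of all open nodes. In particular, it determines the algorithm's next choice.

The *chain* of a closed node consists of that node and its closed ancestors. We estimate its $B$ by the value of $B$ at its last open ancestor plus $\sum v_i$ over the chain. We estimate its $A$ from this and its function value. For open nodes we use the exact state.

In step $t$, let $\hat s_t>0$ be obtained from (5) with the positive parts of the parent's estimated state. Put $\hat N_t=S_t/\hat s_t$, and give node $t$ the *weight* $1+\hat N_t^2$. After step $t$, apply two rules:

1. If the chain of $t$ has total weight at least $L$, open all its nodes. Such a chain is a *batch*.
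2. As long as some closed node has an open parent and level below $h$, open it.

Both rules use only the public history. Chains can only shrink over time. Hence, between steps, **every chain has weight below $L$, and its first node has level at least $h$.**

Let $\mathsf P_2$ be the law obtained by drawing $S_t$ from $\mathcal N(0,\hat s_t^2)$ instead of $\mathcal N(0,s_t^2)$. All other definitions stay the same, including (7) and $N_t=S_t/s_t$.

We say that an *alarm* occurs in step $t$ if $|s_t^2/\hat s_t^2-1|>M^{-1/2}$. This is decided before $S_t$ is drawn. Terminate the process at the first alarm. By (2), Lemma 4 then applies to $\mathsf P_1$ and $\mathsf P_2$. So it suffices to show that, w.o.p. under $\mathsf P_2$, there is no alarm and (9) holds. For this purpose we let $\mathsf P_2$ run through the whole window.

Under $\mathsf P_2$, the variable $W_t$ has no influence on the public history until $t$ is opened. We may therefore defer drawing it. Given the public history at any moment, the $W_t$ of the closed nodes are independent and standard normal. Along a chain, the coefficients of a node are functions of the public history and of the earlier $W_i$ in that chain. Consequently, (3) applies to every chain chosen on the basis of the public history.

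The $\hat N_t$ are also independent and standard normal. Thus w.o.p.
$$|\hat N_t|,\,|W_t|\le n^\delta\ \text{ throughout the window, and the total weight is at most }3M.\tag{10}$$

*Step 3: there is no alarm.* If the parent in step $t$ is open, then $\hat s_t=s_t$. Otherwise, for this part of the proof, number the nodes of the parent's chain $1,\dots,j$, and give the last open ancestor the number $0$. Define the public quantities
$$\tilde B_i=B_0+\sum_{l\le i}v_l,\qquad\tilde\Gamma_i=\Gamma_0+\sum_{l\le i}w_l,\qquad\tilde\Gamma=\tilde\Gamma_j,\qquad\theta=\frac{\tilde\Gamma}{\xi\sqrt{hn}}.$$
We have $j<L$. By a chi-square tail bound and by (3) with parameter $1/\theta$, w.o.p. for all steps $t$ of the window,
$$\sum_{i\le j}W_i^2\le2L,\qquad\Big|\sum_{i\le j}\tau_iW_i\Big|\le\frac1{2\theta}\sum_{i\le j}\tau_i^2+n^\delta\theta.\tag{11}$$
Assume (10) and (11), and assume that there was no alarm before step $t$. We show deterministically that there is none in step $t$.

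For all earlier steps of the window, $|N|\le2|\hat N|$ and hence $q\le5n^{2\delta}$. By Lemma 9, all states so far have $A\ge0$ and $B>0$. On the chain, $\sum N_i^2\le4L$ and $\sum q_i\le6L$. By Lemma 9 again, $B_i$ and $\Gamma_i$ are within a factor $K$ of $\tilde B_i$ and $\tilde\Gamma_i$, respectively.

Node $1$ has level at least $h$, so $\tilde B_1\le\tilde\Gamma_1/h$. Moreover, $v_i\le2w_i/\xi^2\le2w_i/h$. Therefore
$$\tilde B_i\le2\tilde\Gamma_i/h\quad(1\le i\le j),\qquad\sum_{i\le j}\ell_i^2\le3\tilde\Gamma/\xi^2.\tag{12}$$
The error of the estimate is $D:=B_j-\tilde B_j=\sum_{i\le j}(\tau_iW_i+\beta_iN_i)$.

By (6) and (12),
$$\sum_{i\le j}\tau_i^2\le\frac{24K\tilde\Gamma^2}{kh\xi^2}+\frac{9\eta^2\tilde\Gamma^2}{\xi^4}=O(K\theta^2),$$
where we used $h\le\xi^2$. Hence (11) gives $|\sum\tau_iW_i|=O((K+n^\delta)\theta)$.

By (5) and (6),
$$|\beta_i|\le\frac{4\ell_iB_{i-1}}{\sqrt{k\Gamma_{i-1}}}+\eta\ell_i^2 .$$
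We bound the contributions to $\sum|\beta_iN_i|$ as follows.

- The terms $\eta\ell_i^2$ contribute $O(n^\delta\eta\tilde\Gamma/\xi^2)=O(n^\delta\theta)$.
- For $i=1$ we have $B_0/\sqrt{\Gamma_0}\le\sqrt{B_0}\le\sqrt{2\tilde\Gamma/h}$. The contribution is $O(n^\delta\theta)$.
- For $i\ge2$, (12) gives $B_{i-1}/\sqrt{\Gamma_{i-1}}\le2K^{3/2}\sqrt{\tilde\Gamma}/h$. By the Cauchy–Schwarz inequality, $\sum\ell_i|N_i|\le\sqrt{12L\tilde\Gamma}/\xi$. The contribution is $O\big(K^{3/2}\tilde\Gamma\sqrt L/(\xi h\sqrt n)\big)$.

Since $\Gamma_j\ge\tilde\Gamma/K$, these bounds and (8) yield
$$\frac{\xi|D|}{\Gamma_j}=O\Big(K^{5/2}\Big(\frac{\sqrt L}{h\sqrt n}+\frac{n^\delta}{\sqrt{hn}}\Big)\Big)=o(M^{-1/2}).$$
The estimate of $A_j$ has error $|D|/\xi$, and taking positive parts does not increase errors. By (5), $|\hat s_t^2-s_t^2|\le4\xi\ell_t^2|D|/k$ and $s_t^2\ge\ell_t^2\Gamma_j/k$. Thus $|\hat s_t^2/s_t^2-1|=o(M^{-1/2})$, and there is no alarm in step $t$.

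*Step 4: proof of (9).* For this part, set $\gamma_t=0$ if the level of $t$ is not in $[h,h')$. For a chain, let $H\ge0$ be the maximum of
$$\sum\big(-\lambda\gamma_tW_t-\tfrac12\lambda^2\gamma_t^2\big)$$
over its initial segments, including the empty one.

Let $H_i$ be this quantity for the $i$th batch, with $H_i=0$ if that batch does not exist. Condition on the public history at the moment the batch is chosen. By (3), $\mathsf P_2\{H_i\ge x\}\le e^{-x}$, so the conditional mean of $e^{H_i/2}$ is at most $2$. Once the batch is opened, $H_i$ is public. Successive conditioning and Markov's inequality give
$$\mathsf P_2\Big\{\sum_{i\le3M/L}H_i>6M/L+n^\delta\Big\}\le2^{3M/L}e^{-3M/L-n^\delta/2}\le e^{-n^\delta/2}.$$
Batches are disjoint and have weight at least $L$. By (10), there are at most $3M/L$ of them.

At the end of the window, at most $M$ nodes are still closed. By (3) and a union bound, w.o.p. all their chains satisfy $H\le n^\delta$.

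Now consider any path. It meets each batch in an initial segment. Its nodes that are still closed, if there are any, form a single chain. All its other nodes in the window were opened by rule 2 and have $\gamma_t=0$. Adding the bounds and dividing by $\lambda$ gives (9). □

Steps of low level change $B$ only slightly, so short windows suffice for them. Steps of high level can change $B$ much more, but they stay hidden for longer. We therefore apply Lemma 11 at three scales.

**Theorem 12.** *There is a constant $c>0$ with the following property. Let $1\le\xi\le\exp(n^{1/4})$, $\frac12\le b=\mathrm{poly}(n)$ and $z_0\ne0$. For every isotropic algorithm, w.o.p. all points created in the first $T=\lfloor c\,b\,n\,\rho\rfloor$ steps satisfy $f(x_t)>2^{-b}|z_0|^2$.*

**Proof.** First let $\xi\ge\xi_0$, where the constant $\xi_0\ge36$ will be chosen below. We use the following parameters, and we put $h_3=\infty$.

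| $i$ | $h_i$ | $L_i$ | $M_i$ | $\lambda_i$ |
|---|---|---|---|---|
| 0 | $1$ | $M_0$ | $\lceil n^{0.45}\rceil$ | $\xi n/h_1$ |
| 1 | $n^{0.4}$ | $M_1$ | $\lceil n^{0.85}\rceil$ | $\xi n/h_2$ |
| 2 | $\max\{n^{0.8},\sqrt\xi\}$ | $(k\ln h_2)/4800$ | $\lceil n^{0.1}L_2\rceil$ | $n/36$ |

A step belongs to *class $i$* if its level lies in $[h_i,h_{i+1})$. If $h_i>\xi^2$, the class is empty and we ignore it. Otherwise the triple $(h_i,L_i,M_i)$ is admissible:

- For $i\le1$ we have $K=O(1)$, and the left side of (8) is $O(n^{-0.1})$.
- For $i=2$ we have $K=2h_2^{0.01}$ and $M_2=O(n^{1.35})$. The left side of (8) is
$$O\big(n^{1.1}h_2^{-1.95}\ln^2h_2+n^{0.12}h_2^{-0.95}\ln h_2\big)=o(1).$$

For each class $i$, cover the first $T$ steps by at most $T/M_i+1$ disjoint windows of length $M_i$. Apply Lemma 11 to each window with $h'=h_{i+1}$ and $\lambda=\lambda_i$. W.o.p. all the resulting inequalities hold, together with Lemma 8(i). We work on this event.

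*The quadratic terms in (9).* We claim that every step of class $i$ satisfies
$$\tfrac12\lambda_i\gamma^2\le\epsilon/8+9\kappa/\xi.\tag{13}$$
If $\lambda_i\le n/36$, this follows from Lemma 10(i). That covers $i=2$. It also covers $i\le1$ with $\Lambda=\xi^2$, because then $h_{i+1}>\xi^2$ and $\lambda_i<n/\xi$.

In the remaining case, $i\le1$ and $\Lambda=(\Gamma+w)/(B+v)<h_{i+1}$. From $v\le2w/\xi^2$ we get $\epsilon\le2\kappa h_{i+1}/\xi^2$, and Lemma 10(i) again gives (13).

*The additive terms in (9).* For $i\le1$ they sum to
$$O\Big(\Big(\frac T{M_i}+1\Big)\frac{n^\delta h_{i+1}}{\xi n}\Big).$$
Here $n^\delta h_{i+1}/(\xi n)=o(1)$. If $i=0$, or if $i=1$ and $h_2=n^{0.8}$, then $n^\delta h_{i+1}/(M_i\xi)\le1/\xi\le1/\rho$. If $i=1$ and $h_2=\sqrt\xi\ge n^{0.8}$, then this quantity is at most $n^{-0.84}/\sqrt\xi=O(1/(n\ln(2\xi)))=O(1/\rho)$.

For $i=2$, the additive terms sum to $O(T/(nL_2))+O(n^{-0.9})$, and $L_2=\Omega(n\ln(2\xi))=\Omega(\rho)$. Over all three classes, their total is therefore $O(T/(n\rho))+o(1)$.

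*Summation along a path.* Suppose that $f(x_t)\le2^{-b}|z_0|^2$ for some $t\le T$. Then
$$B_t\le2^{-b}B_0\qquad\text{and}\qquad\Gamma_t\le\xi f(x_t)\le\xi\Gamma_0 .$$
On the path to $t$ we have $\sum q=O(T)$. Hence Lemma 10(ii) gives $\sum\kappa\le2\ln\xi+O(T/n)$.

Sum Lemma 10(iii) along this path, and insert (9) and (13). The terms in $\epsilon$ have total coefficient $\frac58-\frac18>0$ and can be dropped. We obtain
$$b\ln2\le\ln\frac{B_0}{B_t}\le C\Big(\frac{\ln\xi}\xi+\frac T{n\rho}\Big)+o(1),$$
where $C$ is an absolute constant that does not depend on $\xi_0$ or $c$. Choose $\xi_0$ so that $C(\ln\xi)/\xi\le0.1$ for $\xi\ge\xi_0$, and choose $c\le0.1/C$. Then $b\ln2\le0.1+0.1b+o(1)$, which contradicts $b\ge1/2$.

*Bounded $\xi$.* Finally, let $1\le\xi<\xi_0$. Minimizing (4) over $\ell$ gives $B'\ge B(1-V_2^2)$. Since $p_k\le2\varphi$, w.o.p. $V_2^2\le1/2$ in all $T$ steps and $\sum V_2^2=O(T/n)$. Hence $\ln(B_0/B_t)=O(T/n)=O(c\,b\,\xi_0)$ for all $t\le T$. This is less than $b\ln2$ if $c$ is small enough. □

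Combining the two bounds gives the main result.

**Theorem 13.** *Let $f$ be as in (1), with $1\le\xi\le\exp(n^{1/4})$. Let $1\le b=\mathrm{poly}(n)$ and $|z_0|^2\ge\frac34f(x_0)>0$. To reduce $f$ to a $2^{-b}$-fraction, every isotropic algorithm needs w.o.p.*
$$\Omega\big(b\cdot n\cdot\min\{\xi,\;n\ln(2\xi)\}\big)$$
*steps. There is an isotropic algorithm, using $\xi$ and the minimum value, that w.o.p. needs only this order of steps.*

**Proof.** We have $2^{-b}f(x_0)\le2^{-b/2}|z_0|^2$. Apply Theorem 12 with $b/2$ in place of $b$, and apply Theorem 7. □

The assumptions of [6, Theorem 9] imply $|z_0|^2=(1-o(1))f(x_0)$. Under those assumptions, the (1+1) ES with the 1/5-rule is therefore optimal among all isotropic algorithms, up to a constant factor, if and only if $\xi=O(n\ln n)$.

The lower bound is not affected by further eigenvalues.

**Corollary 14.** *Let $Q$ be a positive definite matrix of any size. Suppose that $1$ and $\xi$ are eigenvalues of $Q$, each of multiplicity at least $m$, where $1<\xi\le\exp((2m)^{1/4})$. Let $z_0\neq0$ be the projection of the starting point onto the eigenspace of $1$, and let $1\le b=\mathrm{poly}(m)$. With overwhelming probability with respect to $m$, every isotropic algorithm needs $\Omega(b\,m\min\{\xi,m\ln(2\xi)\})$ steps to reach $x^\top Qx\le2^{-b}|z_0|^2$.*

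**Proof.** Choose an $m$-dimensional subspace of each of the two eigenspaces, such that the subspace for the eigenvalue $1$ contains $z_0$. In suitable orthonormal coordinates, the objective is $f(y,z)+\tilde f(\tilde x)$, with $f$ as in (1) and $\tilde f\ge0$.

An isotropic algorithm for $f$ on $\mathbb R^{2m}$ can simulate the given algorithm by sampling the $\tilde x$-part of each mutation itself. Conditionally on that part, the $(y,z)$-part is uniform on a sphere of known radius. Theorem 12 applies to this simulation. □

In particular, suppose that the smallest and largest eigenvalues of a positive definite $n\times n$ matrix both have multiplicity $\Omega(n)$, and that its condition number is $\xi=O(n\ln n)$. By Theorem 5 and Corollary 14, the optimal runtime from a worst-case starting point is $\Theta(b\,\xi\,n)$, whatever the other eigenvalues are.

## 5. Conclusion

For the quadratic forms (1) with $\xi\le\exp(n^{1/4})$, we have determined, up to constant factors, how fast an algorithm can converge using only isotropic mutations and function values. When $\xi=O(n\ln n)$, the slowdown found in [6] is caused by isotropic mutation itself, and no selection scheme or step-length rule removes it. For larger $\xi$, it is better to accept a much worse point and then descend again, and $\Theta(n^2\ln\xi)$ steps per halving are optimal.

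The results are asymptotic, and the constants in Lemma 6 are far from practical. The fast algorithm uses $\xi$ and the minimum value, whereas the lower bound holds even with this knowledge. The optimal runtime for general spectra remains open, in particular when no eigenvalue has large multiplicity.
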